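\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\diag}{diag}

\title[Geodesic convexity from the triangle inequality]{Geodesic Convexity of Optimal Preconditioning Follows from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Preconditioning; condition number; geodesic convexity; unitarily invariant norms}

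\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Do\u{g}an, Erg\"ur and Tsigaridas that optimal preconditioning, of linear and of polynomial systems, is geodesically convex for all unitarily invariant norms. The original proof rests on the Heinz--Kato inequality and on the convexity of the Kempf--Ness function. We replace both by one application of the triangle inequality, to the preconditioned system at the four complex times $t\pm h$ and $t\pm\ii h$.

For matrices and Jacobians that are not invertible, the original paper identifies two objective functions that can differ. We prove convexity in full generality for the one used in its proofs, and we show that the other need not be convex.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The cost and the accuracy of solving a system of equations numerically depend on its condition number. For a matrix $A\in\CC^{m\times n}$ this is
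\[
\kappa(A)\coloneqq\|A\|_1\,\|A^\dag\|_2 ,
\]
where $A^\dag$ is the pseudoinverse and the subscripts merely label two norms. To precondition $A$ is to pass to $XAY^{-1}$, with $(X,Y)$ taken from a group of matrices that are cheap to work with. For a polynomial system, $X$ recombines the equations and $Y$ changes the variables. In both settings one would like the search for the best pair to be a convex problem.

For diagonal preconditioners and the operator norm this is so in logarithmic coordinates, by work of Sezginer and Overton \cite{SO90} and of Braatz and Morari \cite{BM94}. Do\u{g}an, Erg\"ur and Tsigaridas \cite[Theorem~2.2]{DET25} showed that the problem is \emph{geodesically} convex for every symmetric Lie group of preconditioners and all unitarily invariant norms, for linear and polynomial systems alike. Our purpose is to prove their theorem from first principles.

\subsection*{Known routes to convexity}
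The proof in \cite{DET25} imports two results. One is the Heinz--Kato inequality
\[
\|P^{1/2}AQ^{1/2}\|^2\le\|A\|\,\|PAQ\|,\qquad P,Q\succ0,
\]
in the version for unitarily invariant norms due to Kittaneh \cite{Kit93} and to Bhatia and Davis \cite{BD95}. The other, used for polynomial systems, is the convexity of the Kempf--Ness function \cite{KN79}, \cite[Proposition~3.13]{BFG19}.

Most of the work lies in the first, which has several proofs. One can estimate a spectral radius, lift the estimate to antisymmetric tensor powers, and return to norms by majorization; see Bourin and Lee \cite[Section~4]{BL16}. One can combine dissipative operators with the Weierstrass product of $\cosh$, as in Larotonda \cite[Theorems~2.5 and~3.1]{Lar08}. The shortest route we know is complex interpolation: apply a norming functional to $P^zAQ^z$, bound the result on a strip, and invoke Hadamard's three lines theorem. (Steinerberger \cite{Ste16} uses this method for the operator norm.) The difficulty then sits in the maximum modulus principle and its extension to an unbounded strip. In the same spirit, Azad and Loeb \cite{AL93} approach the Kempf--Ness theorem through plurisubharmonic functions.

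\subsection*{Four points suffice}
Let $F(t)$ be the preconditioned matrix or system at time $t$ along a geodesic. Its formula makes sense for complex times, and Taylor expansion gives
\begin{equation}\label{eq:four}
4F(t)=F(t+h)+F(t-h)+F(t+\ii h)+F(t-\ii h)+O(h^4).
\end{equation}
An imaginary step is a unitary transformation, so $F(t\pm\ii h)$ have the same norm as $F(t)$. Taking norms and cancelling leaves
\[
2\|F(t)\|\le\|F(t+h)\|+\|F(t-h)\|+O(h^4),
\]
and an error of order $h^4$ is too small to spoil convexity.

The complete argument uses Taylor's formula, the triangle inequality, and the fact that a continuous function on a compact interval has a maximum. It needs no singular values, majorization, duality, integration or theorem of complex analysis. It treats matrices and polynomials, and smooth and non-smooth norms, in the same way.

The \emph{statement} of our key step, Lemma~\ref{lem:four}, is classical: it is a case of the three lines theorem. From interpolation we borrow the use of imaginary times and the normalization by an exponential. Identity \eqref{eq:four} is the five-point formula for the Laplacian, and we absorb its error with Schwarz's quadratic perturbation, see \cite[Chapter~I, \S10]{Zyg59}. Our contribution is the observation that these elementary steps already prove the whole theorem, together with the correction in Proposition~\ref{prop:pinv}.

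\medskip
The paper is arranged as follows. Section~\ref{sec:statement} fixes the notation and states the results. Section~\ref{sec:lemma} proves the key lemma, and Section~\ref{sec:proof} deduces the theorem. Section~\ref{sec:pinv}, which the convexity proof does not use, compares the two objective functions of \cite{DET25}.

\section{Preconditioning along geodesics}\label{sec:statement}

\subsection{A primer on the setting}
Let $G\subseteq\GL_m(\CC)\times\GL_n(\CC)$ be a \emph{symmetric} subgroup, that is, one that is Zariski closed and stable under conjugate transposition. Let $K$ consist of the pairs of unitary matrices in $G$, and write $G/K$ for the set of cosets $Kg$. Products and exponentials of pairs are taken componentwise, and $\Lie(K)$ is the set of pairs $S$ with $e^{sS}\in K$ for all real $s$. Thus
\begin{equation}\label{eq:unitary}
e^{\ii sH}\in K\qquad\text{for all }H\in\ii\Lie(K),\ s\in\RR .
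\end{equation}

\begin{definition}
The \emph{geodesics} of $G/K$ are the curves $t\mapsto Ke^{tH}g$ with $g\in G$ and $H\in\ii\Lie(K)$. A real function on $G/K$ is \emph{geodesically convex} if it is convex in $t$ along each of them.
\end{definition}

A pair $(X,Y)$ acts on a column $f=(f_1,\dots,f_m)^T$ of polynomials in $n$ variables by $((X,Y)\cdot f)(x)\coloneqq Xf(Y^{-1}x)$. If $f_j=\sum_\alpha c_{j,\alpha}x^\alpha$, then the Bombieri--Weyl norm and the local condition number at $\xi\in\CC^n$ are given by
\[
\|f\|_W^2\coloneqq\sum_{j,\alpha}\frac{\alpha!}{|\alpha|!}\,|c_{j,\alpha}|^2,
\qquad
\mu(f,\xi)\coloneqq\|f\|_W\,\|D_\xi(f)^\dag\|_2 .
\]
Here $\alpha!=\alpha_1!\cdots\alpha_n!$, and $D_\xi(f)$ is the Jacobian.

\subsection{Precise statement of the results}
The following is the main theorem of \cite{DET25}. Zero matrices are excluded only so that the logarithms are finite.

\begin{theorem}\label{thm:main}
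Let $G$ be symmetric, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be unitarily invariant norms on $\CC^{m\times n}$ and $\CC^{n\times m}$. The following functions are geodesically convex on $G/K$.
\begin{enumerate}
\item[(i)] For every nonzero $A\in\CC^{m\times n}$,
\[
C_A\big(K(X,Y)\big)\coloneqq\log\|XAY^{-1}\|_1+\log\|YA^\dag X^{-1}\|_2 .
\]
\item[(ii)] For every polynomial system $f$ and every $\xi\in\CC^n$ with $D_\xi(f)\ne0$,
\[
C_{(f,\xi)}\big(K(X,Y)\big)\coloneqq\log\|(X,Y)\cdot f\|_W+\log\|YD_\xi(f)^\dag X^{-1}\|_2 .
\]
\end{enumerate}
\end{theorem}

We prove it in Section~\ref{sec:proof}.

These are the expressions on which the proofs in \cite{DET25} operate; see equation~(12) and Sections~5.1 and~6.2 there. That paper identifies them with
\begin{equation}\label{eq:literal}
\widetilde C_A\coloneqq\log\kappa(XAY^{-1}),
\qquad
\widetilde C_{(f,\xi)}\coloneqq\log\mu\big((X,Y)\cdot f,\,Y\xi\big),
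\end{equation}
and words its theorem in terms of \eqref{eq:literal}. The identification is correct for invertible matrices and Jacobians. In general it is not, and the theorem so worded is false.

\begin{example}
Let
\[
A=\begin{pmatrix}3&0&0\\0&1&1\end{pmatrix},\qquad X=I_2,\qquad Y=\diag(1,e^t,e^{-t}).
\]
The rows of $XAY^{-1}$ are orthogonal, of lengths $3$ and $\sqrt{2\cosh2t}$. In the operator norm, $\kappa(XAY^{-1})$ equals $3/\sqrt2$ at $t=0$, and $1$ at the two solutions of $\cosh 2t=9/2$. In the Frobenius norm the values are $11/\sqrt{18}>2$ and $2$. So $\widetilde C_A$ is not convex along this geodesic. The Frobenius case shows the same for $\widetilde C_{(f,0)}$ with $f(x)=Ax$.
\end{example}

The next result transfers Theorem~\ref{thm:main} to the functions \eqref{eq:literal}, and shows that the rank conditions involved cannot be dropped. To treat both cases together, let $J$ stand for $A$ or $D_\xi(f)$, and let $C$ and $\widetilde C$ be the corresponding functions.

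\begin{proposition}\label{prop:pinv}
Fix any unitarily invariant norms, and let $J$ have rank $r\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $XJJ^\dag X^{-1}$ and $YJ^\dag JY^{-1}$ are Hermitian for all $(X,Y)\in G$. Then $\widetilde C=C$, so $\widetilde C$ is geodesically convex. This applies to every $G$ if $J$ is invertible, to every $G\subseteq\GL_m(\CC)\times\{I_n\}$ if $r=m$, and to every $G\subseteq\{I_m\}\times\GL_n(\CC)$ if $r=n$.
\item[(b)] If $2\le r<m$, then $\widetilde C$ is not geodesically convex for $G=\GL_m(\CC)\times\{I_n\}$. If $2\le r<n$, then it is not geodesically convex for $G=\{I_m\}\times\GL_n(\CC)$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:pinv}.

\section{Log-Convexity from Four Points}\label{sec:lemma}

Throughout this section, $V$ is a finite-dimensional complex vector space with an arbitrary norm.

\begin{lemma}\label{lem:four}
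Let $F:\CC\to V\setminus\{0\}$ be analytic, that is, given near each point by a convergent power series. If $\|F(t+\ii s)\|=\|F(t)\|$ for all real $s$ and $t$, then $\log\|F(t)\|$ is convex on $\RR$.
\end{lemma}

\begin{proof}
Put $\varphi(t)\coloneqq\|F(t)\|$ and fix $a<b$. We show that $\log\varphi$ lies below its chord on $[a,b]$. Multiplying $F(z)$ by $e^{cz}$, with $c$ real, preserves the hypotheses and adds $ct$ to $\log\varphi(t)$. So we may assume that $\varphi(a)=\varphi(b)$, and the claim becomes $\varphi\le\varphi(a)$ on $[a,b]$.

Fix $t$ and let $h\downarrow0$. Since $1+(-1)^k+\ii^k+(-\ii)^k=0$ for $k=1,2,3$, expanding $F$ at $t$ gives \eqref{eq:four}. By the triangle inequality and the hypothesis,
\[
4\varphi(t)\le\varphi(t+h)+\varphi(t-h)+2\varphi(t)+O(h^4).
\]
Hence, for $\eps>0$, the function $\psi(t)\coloneqq\varphi(t)+\eps(t-a)(t-b)$ satisfies
\[
\psi(t+h)+\psi(t-h)-2\psi(t)\ge2\eps h^2-O(h^4)>0
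\]
for small $h$. So no $t$ is a local maximum of $\psi$, and the maximum of $\psi$ on $[a,b]$ is $\psi(a)=\psi(b)=\varphi(a)$. Now let $\eps\to0$.
\end{proof}

\begin{corollary}\label{cor:orbit}
Let $G$ act linearly on $V$, by matrices whose entries are polynomials in the entries of $X^{\pm1}$ and $Y^{\pm1}$. If $K$ preserves the norm and $v\ne0$, then $Kg\mapsto\log\|g\cdot v\|$ is geodesically convex.
\end{corollary}

\begin{proof}
For $g\in G$ and $H\in\ii\Lie(K)$, the curve $F(z)\coloneqq e^{zH}g\cdot v$ is analytic and never zero. By \eqref{eq:unitary}, $F(t+\ii s)=e^{\ii sH}\cdot F(t)$ has the same norm as $F(t)$. Apply Lemma~\ref{lem:four}.
\end{proof}

\section{Preconditioning Linear and Polynomial Systems}\label{sec:proof}

Every summand in Theorem~\ref{thm:main} is an instance of Corollary~\ref{cor:orbit}.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
The actions $M\mapsto XMY^{-1}$ on $\CC^{m\times n}$ and $N\mapsto YNX^{-1}$ on $\CC^{n\times m}$ have the required form, and $K$ preserves both norms by assumption. Apply the corollary to $v=A$ and to $v=A^\dag$, and add.
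\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii)]
The second summand is handled as in (i), with $v=D_\xi(f)^\dag$. For the first, take $v=f$ in the space of all $m$-tuples of polynomials of degree at most $\max_j\deg f_j$. The action on this space is polynomial in $X$ and $Y^{-1}$.

It remains to recall why $K$ preserves $\|\cdot\|_W$; this is standard, see \cite[Chapter~16]{BC13}. For any system $f$, write the degree $k$ part of $f_j$ as $\sum T^{(k)}_{j\,l_1\dots l_k}x_{l_1}\cdots x_{l_k}$, with $T^{(k)}$ symmetric in $l_1,\dots,l_k$. Each coefficient $c_{j,\alpha}$ is shared equally among $k!/\alpha!$ entries, so $\|f\|_W^2$ is the sum of the squared Euclidean norms of the arrays $T^{(k)}$. A pair $(U_1,U_2)\in K$ acts on $T^{(k)}$ by the unitary matrix $U_1\otimes\overline{U_2}^{\,\otimes k}$, and so preserves this sum.
\end{proof}

\begin{remark}
We used invariance only under $K$. For diagonal preconditioners, the theorem therefore holds for all induced $\ell_p$ norms as well. For block-diagonal ones, it holds for norms such as $\max_j\sum_k\|A_{jk}\|_{\mathrm{op}}$, where the $A_{jk}$ are the blocks of $A$.
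\end{remark}

\begin{remark}
Both results imported in \cite{DET25} come out as by-products. The Heinz--Kato inequality is Lemma~\ref{lem:four} for $F(z)=P^zAQ^z$ at the times $0,\frac12,1$. The convexity of the Kempf--Ness function is Corollary~\ref{cor:orbit} for a norm that comes from an inner product.
\end{remark}

\section{Preconditioning and the Pseudoinverse}\label{sec:pinv}

Put $M\coloneqq XJY^{-1}$ and $N\coloneqq YJ^\dag X^{-1}$. In the polynomial case, the chain rule shows that $M$ is the Jacobian of $(X,Y)\cdot f$ at $Y\xi$. So in both cases $\widetilde C$ is obtained from $C$ by replacing $\|N\|_2$ with $\|M^\dag\|_2$. Whether $N=M^\dag$ is an instance of the classical reverse order problem \cite{Gre66}.

\begin{proof}[Proof of Proposition~\ref{prop:pinv}\,(a)]
By Penrose's definition \cite{Pen55}, $N=M^\dag$ means that $MNM=M$, that $NMN=N$, and that $MN$ and $NM$ are Hermitian. The first two equations are inherited from $J$ and $J^\dag$. Since $MN=XJJ^\dag X^{-1}$ and $NM=YJ^\dag JY^{-1}$, the other two conditions are exactly the hypothesis. For the listed cases, note that $JJ^\dag$ and $J^\dag J$ are Hermitian, that $JJ^\dag=I_m$ if $r=m$, and that $J^\dag J=I_n$ if $r=n$.
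\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pinv}\,(b)]
For $\delta>0$, let $E_{\delta,t}$ be the identity matrix with its principal block in positions $r,r+1$ replaced by
\[
\delta\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}
=\delta\exp\begin{pmatrix}0&t\\t&0\end{pmatrix}.
\]
As $\delta\to0$, it tends to a coordinate projection $E_0$ that does not depend on $t$. Since $r\ge2$, this projection keeps the first coordinate.

If $r<m$, choose an invertible $Z$ such that the first $r$ rows of $ZJ$ are orthonormal and the others vanish, and set $(X,Y)=(E_{\delta,t}Z,\,I_n)$. As $\delta\to0$, the preconditioned matrix or system tends to $E_0ZA$ or $E_0Zf$. This limit is nonzero because the first row of $ZJ$ is nonzero.

If $r<n$, choose an invertible $Z$ such that the first $r$ columns of $JZ$ are orthonormal and the others vanish, and set $(X,Y)=(I_m,\,E_{\delta,t}^{-1}Z^{-1})$. The first column of $Z$ may be taken on any line not contained in $\ker J$. In the polynomial case we take a generic line, so that $f$ does not vanish identically on it. Then the limit $AZE_0$ or $f(ZE_0x)$ is again nonzero.

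In either case, for fixed $\delta$, the curve $t\mapsto K(X,Y)$ is a geodesic. The nonzero singular values of $M$ are $1,\dots,1,\delta\sqrt{\cosh2t}$. Hence $\delta\|M^\dag\|_2\to\nu/\sqrt{\cosh 2t}$ as $\delta\to0$, where $\nu>0$ is the norm of a rank one matrix with singular value $1$. For every $t$ we obtain
\[
\lim_{\delta\to0}\Big(\widetilde C\big(K(X,Y)\big)+\log\delta\Big)=\mathrm{const}-\tfrac12\log\cosh2t .
\]
The right-hand side is not convex, whereas a pointwise limit of convex functions is. So convexity fails for some $\delta$.
\end{proof}

\begin{remark}
Rank one is exceptional. On rank one matrices $\kappa$ is constant, so $\widetilde C_A$ is trivially convex. For polynomials either outcome can occur. Take $m=1$ and $n=2$. For $f=x_1$ the function $\widetilde C$ is constant. For $f=x_1-1$, along $(X,Y)=(1,E_{1,t}^{-1})$, it equals $\log\nu+\frac12\log(1+1/\cosh2t)$, which is bounded and nonconstant, hence not convex.
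\end{remark}

\begin{remark}
We always have $\widetilde C\le C$, with equality at the identity. Indeed, $MNM=M$ gives $M^\dag=(M^\dag M)N(MM^\dag)$. The outer factors are orthogonal projections, and such a projection $\Pi$ is the average of the unitary matrices $I$ and $2\Pi-I$. Therefore $\|M^\dag\|_2\le\|N\|_2$. A preconditioner that lowers the convex function $C$ from its initial value thus lowers $\widetilde C$ at least as much.
\end{remark}

\end{document}
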